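# A Random Projection Algorithm for Solvable Semidefinite Programs without Strict Feasibility or Compactness

Claude

*Autonomous unpublished manuscript*

Abstract— **We study methods for semidefinite programming that alternate a gradient step with a projection onto one random linear constraint. Yuan and Lamperski stated almost sure convergence of such a method for strictly feasible problems over a compact set. We remove both assumptions and add rates. Our variant tracks eigenvectors by one random Jacobi rotation per iteration and calibrates its own step sizes. On every semidefinite program that has an optimal solution, posed over $\mathbf R^n$ or another closed convex semialgebraic set, its iterates converge almost surely to an optimal point. The rate is polynomial, with a problem-dependent exponent. For prescribed steps we give a summability condition for convergence, which is exact for nonincreasing steps on a class of degenerate homogeneous problems. We also prove convergence of the original method on the same solvable problems, for steps $1/t$ and selection probabilities bounded below.**

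## I. Introduction

Semidefinite programs (SDPs) from control and combinatorial optimization are often degenerate. They can lack a strictly feasible point, have an unbounded solution set, or have a duality gap [1]. The usual guarantees for interior-point methods [2] and splitting methods [3], [4] rely on strong duality. The iterations of these methods also require matrix factorizations.

Random projection methods, due to Polyak [5] and Nedić [6], treat one constraint at a time. Yuan and Lamperski [7] applied them to SDPs by viewing a linear matrix inequality (LMI) as infinitely many linear inequalities, selected with Oja's iteration [8]. Their theorem asserts almost sure convergence under strict feasibility and compactness, without a rate.

Rates for random projection methods are given in [9], [10]. Chakraborty and Nedić [11] recently obtained rates with parameter-free steps on unbounded domains. Like [6], these works assume linear regularity of the sampled constraints, which can fail for a $2\times2$ LMI under every sampling law. The smoothing method of [12] avoids that assumption but requires a dual solution.

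We assume only that the SDP has a solution and that its underlying closed convex set is semialgebraic, for example $\mathbf R^n$. Such a problem has a sensitivity exponent $\theta\in(0,1]$, which equals one under strict feasibility. We prove the following.

- With a selection rule based on Jacobi rotations, the iterates converge almost surely if the steps satisfy $\sum\alpha_t=\infty$ and $\sum\alpha_t^{2/(2-\theta)}<\infty$. The rule of [7], with selection probabilities bounded below, converges under a stronger condition that $\alpha_t=1/t$ always satisfies (Theorem 1).
- With calibrated steps that use no problem constants, the Jacobi iterates converge at a polynomial rate. A second setting keeps convergence and gives averages with residual $o(t^{-1/2})$ and objective error $t^{-\theta/2+o(1)}$ (Theorem 2).
- On homogeneous problems with $\theta<1$, nonincreasing steps with $\sum\alpha_t^{2/(2-\theta)}=\infty$ make the Jacobi iterates almost surely unbounded (Theorem 3). As a result, no single nonincreasing sequence gives this rule polynomial convergence on all our problems (Example 3).

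The closest convergence arguments are those for diagonal penalty methods by Cabot [13], Attouch and Czarnecki [14], and Boţ, Chenchene, Csetnek and Hulett [15]. These methods access a fixed penalty exactly. Our summability condition, its derivation by Young's inequality, and the rates for averages are counterparts of their results. Error bounds for degenerate LMIs come from Sturm [16]. Jacobi rotations are classical [17], and random pivots are analyzed in [18]. Warm-started eigensolvers are used for SDPs in [19], and a step-size search by trial runs appears in [20]. The additions here are the analysis of the coupled selection process, the calibration of an unknown exponent, and the matching divergence result.

Section II states the problem, and Section III gives the algorithm. Section IV contains the theorems, Section V gives examples, and Section VI concludes.

### A. Notation

The Euclidean and spectral norms are written $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. The symmetric $k\times k$ matrices form $\mathbf S^k$, and $\operatorname{off}(B)$ is the Frobenius norm of the off-diagonal part of $B$. We write $a^\pm=\max\{\pm a,0\}$, and $\Pi_{\mathbf Y}$ for projection onto $\mathbf Y$. The history through iteration $t$ is $\mathcal F_t$. The letter $C$ denotes a positive constant that is independent of time and may change between occurrences.

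## II. Problem Formulation and Motivation

Consider the SDP

$$
\begin{aligned}
\min_{x\in\mathbf X_0}\quad&c^Tx\\
\text{s.t.}\quad&M(x)=M_0+x_1M_1+\dots+x_nM_n\preceq0,\\
&Ax=b,\qquad Fx\le g,
\end{aligned}\tag{1}
$$

where $M_i\in\mathbf S^k$, $k\ge2$, and $\mathbf X_0\subseteq\mathbf R^n$ is closed and convex. Let $\mathbf X$ be the feasible set and $\mathbf X^*$ the optimal set. **Throughout, $\mathbf X^*$ is nonempty.**

Fix $x^*\in\mathbf X^*$ and put $\rho(x)=1+\|x-x^*\|$. The objective error is $e(x)=c^T(x-x^*)$, and the residual is

$$
r(x)=\max\big\{\operatorname{dist}(x,\mathbf X_0),\ \lambda_{\max}(M(x))^+,\ \|Ax-b\|_\infty,\ \|(Fx-g)^+\|_\infty\big\}.\tag{2}
$$

Choose $L\ge1$ that bounds the row norms of $A$ and $F$ and satisfies $\|M(x)-M(y)\|_F\le L\|x-y\|$. Then $r$ is convex, $L$-Lipschitz, and zero exactly on $\mathbf X$.

The proof in [7] rests on its Proposition 2, which asserts linear regularity for the random constraint function $h$:

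$$
\operatorname{dist}^2(x,\mathbf X)\le C\,\mathbb E\big[(h(x)^+)^2\big]\qquad\text{for all }x\in\mathbf X_0.\tag{3}
$$

This inequality is false in general. Let $\mathbf X_0$ be the disc of radius two about the origin, and let

$$
M(x)=\begin{bmatrix}x_1-1&x_2\\x_2&-x_1-1\end{bmatrix}.
$$

Then $\mathbf X$ is the unit disc. Each unit vector $v$ gives a tangent half-plane $h(x)=v^TM(x)v\le0$. On the circle of radius $1+\delta$, we have $h\le\delta$, and $h>0$ only on a fraction $O(\sqrt\delta)$ of the circle. By Fubini's theorem, for every law of $v$ some point of that circle has $\mathbb E[(h^+)^2]=O(\delta^{5/2})$. This contradicts (3) as $\delta\to0$. A different argument is therefore needed even for compact, strictly feasible problems.

## III. A Random Algorithm

### A. Reformulating the SDP by Cuts

A *cut* is one of the functions $|a_i^Tx-b_i|$, $f_i^Tx-g_i$, or $v^TM(x)v$ with $\|v\|=1$. Here $a_i^T$ and $f_i^T$ are the rows of $A$ and $F$. Every cut is convex, $L$-Lipschitz, and at most $r$.

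Iteration $t$ computes $z_t$, selects a cut $h_t$ with subgradient $d_t$ at $z_t$, and computes $x_t$:

$$
z_t=\Pi_{\mathbf X_0}[x_{t-1}-\alpha_tc],\qquad x_t=z_t-\frac{h_t(z_t)^+}{w_t}\,d_t.\tag{4}
$$

The *exact* projection uses $w_t=\|d_t\|^2$, with $w_t=1$ if $d_t=0$. The *damped* projection uses $w_t=\max\{1,\|d_t\|^2\}$. The starting point $x_0$ is arbitrary. Unless they are calibrated, the steps are deterministic. We take $\alpha_t\in(0,1]$, which any bounded positive sequence satisfies after rescaling $c$.

Put $s_t=h_t(z_t)^+/\sqrt{w_t}$ and $\Delta_t=\|z_t-x_{t-1}\|+s_t$. Since $\|x_t-z_t\|\le s_t$ and $h_t(z_t)\le Ls_t$, we have

$$
\|x_t-x_{t-1}\|\le\Delta_t,\qquad h_u(x_{t-1})\le L(\Delta_t+\dots+\Delta_u)\quad(u\ge t).\tag{5}
$$

Neither projection increases the distance to a feasible point, so

$$
\|x_t-y\|\le\|z_t-y\|\le\|x_{t-1}-y\|+\alpha_t\|c\|\qquad(y\in\mathbf X).\tag{6}
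$$

### B. Approximate Eigenvectors

We consider three selection rules. In each, every row of $A$ and $F$ is selected with conditional probability at least a constant $\pi_0>0$. Subject to the stated lower bounds, the probabilities may depend on the past.

**Jacobi Rule:** Maintain an orthogonal matrix $V_t$, with $V_0=I$. Draw a pair $i<j$ uniformly. Obtain $V_t$ by rotating columns $i$ and $j$ of $V_{t-1}$ so that $(V_t^TM(z_t)V_t)_{ij}=0$. Then select a row or a column $v$ of $V_t$, each with conditional probability at least $\pi_0$. A column gives the cut $v^TM(x)v$. Use the damped projection.

**Oja Rule:** This is the rule of [7], with exact projections. It stores unit vectors $v_1,\dots,v_k$, and we use only the following property. With conditional probability at least $\pi_0$, the vector $v_1$ is overwritten by

$$
\tilde v=\frac{v_1+\beta_tM(z_t)v_1}{\|v_1+\beta_tM(z_t)v_1\|},\qquad v_1\leftarrow\frac{\tilde v+\epsilon_0\xi}{\|\tilde v+\epsilon_0\xi\|},
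$$

and its cut is selected. Here $\epsilon_0>0$ is fixed and $\xi$ is a fresh uniform unit vector. The exponential selection weights of [7] are bounded below when $\mathbf X_0$ is compact. Otherwise they can be mixed with uniform weights.

**Uniform Rule:** With conditional probability at least $\pi_0$, select the cut of a fresh uniform unit vector. Otherwise select a row. Use the exact projection.

In place of (3), we compare residuals with motion along the trajectory. A rule has *order* $q\ge2$ and *delay* $N$ if there is a constant $C$ such that every bounded stopping time $\tau$ satisfies

$$
\mathbb E\sum_{t=1}^{\tau}\Psi(x_{t-1})\le C\Big(1+\mathbb E\sum_{t=1}^{\tau+N}\Delta_t^2\Big),\qquad\Psi=r^q\rho^{2-q}.\tag{7}
$$

*Proposition 1: The Jacobi rule has order $2$, and the uniform rule has order $(k+3)/2$. Both have delay $0$ and constants independent of the steps. The Oja rule has order $(k+3)/2$ and finite delay, provided that $\beta_t\|M(z_t)\|$ is bounded by a deterministic sequence tending to zero.*

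*Proof:* Suppose first that the maximum in (2) at $x_{t-1}$ is attained by a row or by the distance to $\mathbf X_0$. By (5) and $z_t\in\mathbf X_0$, we then have $r(x_{t-1})\le L\Delta_t$ with conditional probability at least $\pi_0$. This holds for all three rules, so the main case is $r(x_{t-1})=\lambda_{\max}(M(x_{t-1}))>0$.

*Jacobi rule.* Annihilating $B_{ij}$ by a rotation lowers $\operatorname{off}(B)^2$ by $2B_{ij}^2$ [17]. A uniform pair therefore multiplies $\operatorname{off}(B)^2$ in expectation by $\kappa^2=1-2/(k(k-1))$.

Let $o_t=\operatorname{off}(V_t^TM(x_t)V_t)$ and $o'_t=\operatorname{off}(V_t^TM(z_t)V_t)$. Before the rotation, the off-diagonal norm at $z_t$ is at most $\hat o_t=o_{t-1}+L\|z_t-x_{t-1}\|$, which is $\mathcal F_{t-1}$-measurable. Thus

$$
o'_t\le\hat o_t,\qquad\mathbb E[(o'_t)^2\mid\mathcal F_{t-1}]\le\kappa^2\hat o_t^2,\qquad o_t\le o'_t+Ls_t.
$$

Write $\bar\Delta_t^2=\mathbb E[\Delta_t^2\mid\mathcal F_{t-1}]$. Minkowski's inequality and convexity give

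$$
\mathbb E[o_t^2\mid\mathcal F_{t-1}]\le(\kappa o_{t-1}+2L\bar\Delta_t)^2\le\kappa o_{t-1}^2+\frac{4L^2}{1-\kappa}\bar\Delta_t^2.
$$

Since $\{t\le\tau\}\in\mathcal F_{t-1}$, summation yields

$$
(1-\kappa)\,\mathbb E\sum_{t\le\tau}o_{t-1}^2\le o_0^2+C\,\mathbb E\sum_{t\le\tau}\Delta_t^2.\tag{8}
$$

The largest eigenvalue of $M(z_t)$ exceeds the largest diagonal entry of $V_t^TM(z_t)V_t$ by at most $o'_t$. When the corresponding column is selected,

$$
\lambda_{\max}(M(x_{t-1}))\le Ls_t+o'_t+L\|z_t-x_{t-1}\|\le o_{t-1}+2L\Delta_t.
$$

In all cases, therefore, $\pi_0r(x_{t-1})^2\le2o_{t-1}^2+8L^2\bar\Delta_t^2$. Together with (8), this proves (7).

*Uniform and Oja rules.* We show that, for all $t$ beyond a deterministic $t_0$,

$$
\mathbb E\Big[\sum_{u=t}^{t+N}\Delta_u^2\ \Big|\ \mathcal F_{t-1}\Big]\ge C^{-1}\Psi(x_{t-1}).\tag{9}
$$

Summing over $t\le\tau$ then gives (7), because (6) bounds the terms before $t_0$. Since $r\le L\rho$, we have $\Psi\le Cr^2$, so only the main case remains.

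Let $B=M(x_{t-1})$ have top eigenvalue $\lambda>0$ and corresponding unit eigenvector $v^*$. A unit vector $v$ at angle $\psi$ from $v^*$ satisfies $v^TBv\ge\lambda-2\|B\|\psi^2$. For a fixed $\delta\in(0,1]$, let $K$ be the spherical cap about $v^*$ of angle $(\delta/2)\sqrt{\lambda/\|B\|}$. On $K$ we have $v^TBv\ge\lambda/2$. Since $\|B\|\le C\rho(x_{t-1})$, the uniform measure of $K$ satisfies

$$
|K|\ge C^{-1}\big(\lambda/\rho(x_{t-1})\big)^{(k-1)/2}.
$$

If iteration $t+N$ selects a vector in $K$, then (5) gives $\Delta_t+\dots+\Delta_{t+N}\ge\lambda/(2L)$. So (9) follows once this event has conditional probability at least $C^{-1}|K|$. For the uniform rule this holds for every $t$, with $N=0$.

For the Oja rule, the map $\xi\mapsto(\tilde v+\epsilon_0\xi)/\|\tilde v+\epsilon_0\xi\|$ fixes $\tilde v$. Its differential there is $\epsilon_0/(1+\epsilon_0)$ times the identity. By the inverse function theorem and rotation invariance, the law of the perturbed vector dominates a fixed multiple of uniform measure on a cap of fixed angle $\delta\le1$ about $\tilde v$. Choose $t_0$ so that the Oja step turns every unit vector by at most $\delta/4$ from then on.

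Suppose that $v_1$ is at angle $\psi$ from $v^*$. The $\delta$-cap about $\tilde v$ contains a cap of angle $\delta/4$ whose points are within $\max\{\psi-\delta/4,\delta/4\}$ of $v^*$. Its center is found by moving $3\delta/4$ from $\tilde v$ toward $v^*$, stopping at $v^*$ if it is reached. Hence after $N=\lceil4\pi/\delta\rceil$ iterations, $v_1$ is within $\delta/4$ of $v^*$ with probability at least $C^{-1}$. On that event the next $\delta$-cap contains $K$, which gives the required probability. ∎

### C. Algorithm Overview

Algorithm 1 collects the steps.

**Algorithm 1** Random projection for (1)

```
1: Choose x_0 and initialize the approximate eigenvectors
2: for t = 1, 2, ... do
3:     Take the prescribed step size, or the calibrated one in (11)
4:     Compute z_t by (4)
5:     Update the approximate eigenvectors and select a cut h_t
6:     Compute x_t by (4)
7: end for
```

**Iteration Cost:** Let $\mathrm{nnz}$ count the nonzero entries of $M_0,\dots,M_n$. A Jacobi iteration evaluates three bilinear forms and one cut, and rotates two columns. With equal selection probabilities it costs $O(\mathrm{nnz}+n+k)$ operations and one projection onto $\mathbf X_0$. This is within the $O(nk^2)$ cost of [7] and is smaller for sparse data.

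**Calibrated Step Sizes:** Use the Jacobi rule with equal selection probabilities. For integers $j\ge1$ and $j/2\le i\le j$, *trial* $(j,i)$ is an independent run of $2^j$ iterations from $x_0$ with constant step $2^{-i}$. It *passes* if

$$
\|x_t-x_0\|^2+\sum_{u\le t}\Delta_u^2\le j^2\qquad\text{for all }t\le2^j.\tag{10}
$$

Let $i_j$ be the smallest passing $i$, with $i_j=j$ if none passes, and put $a_j=i_j/j$. For a fixed $\omega\in(0,1]$, the main run uses

$$
\alpha_t=2^{-\sqrt j}\;t^{-(1-\omega+\omega a_j)},\qquad4^{j-1}\le t<4^j.\tag{11}
$$

The first $t$ main iterations need $O(\sqrt t\log t)$ trial iterations, so calibration takes a vanishing fraction of the work.

## IV. Convergence

An infeasible point can have a better objective value than the optimum. We measure this effect by

$$
\varphi(\varepsilon)=\max\{-e(x):\ \|x-x^*\|\le1,\ r(x)\le\varepsilon\}.
$$

Call $\theta\in(0,1]$ *admissible* if $\varphi(\varepsilon)=O(\varepsilon^\theta)$ as $\varepsilon\to0$.

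We use three standard facts from semialgebraic geometry.

- **(S1)** A semialgebraic function on an interval $(0,\delta)$ is monotone on finitely many pieces. Near $0$ it is either zero or asymptotic to $a\varepsilon^s$, with $a\ne0$ and $s$ rational [21, §4].
- **(S2)** A semialgebraic family of nonempty sets has a semialgebraic selection [21, §4].
- **(S3)** If $f_1,f_2$ are continuous and semialgebraic on $\mathbf R^n$, and $f_2$ vanishes wherever $f_1$ does, then $f_2^m=f_3f_1$ for some integer $m\ge1$ and continuous $f_3$ [22, Theorem 2.6.6].

When $\mathbf X_0$ is semialgebraic, (S3) gives $\sigma\in(0,1]$ such that

$$
\operatorname{dist}(x,\mathbf X^*)\le C\big(r(x)+|e(x)|\big)^\sigma\tag{12}
$$

on each bounded set, with $C$ depending on the set.

*Lemma 1:*

*(a) If $\theta$ is admissible, then $e^-\le C\rho^{1-\theta}r^\theta$ on $\mathbf R^n$. In particular, admissibility does not depend on $x^*$.*

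*(b) If $\mathbf X_0$ is semialgebraic, there is a largest admissible exponent $\theta^*$, called the sensitivity exponent. It is rational. If $\theta^*<1$, then $\varphi(\varepsilon)\ge C^{-1}\varepsilon^{\theta^*}$ for small $\varepsilon$.*

*(c) Suppose that (1) is strictly feasible, meaning that some point in the relative interior of $\mathbf X_0$ has $M(x)\prec0$, $Ax=b$ and $Fx<g$. Then $\theta=1$ is admissible.*

*(d) Suppose that $\mathbf X_0$ is polyhedral and that the constraints, with all linear inequalities appended as diagonal blocks, have singularity degree $d$. Then $\theta=2^{-d}$ is admissible.*

*Proof:* (a) The point $y=x^*+(x-x^*)/\rho(x)$ lies in the unit ball about $x^*$, and convexity gives $r(y)\le r(x)/\rho(x)$. Hence $-e(x)\le\rho(x)\,\varphi(r(x)/\rho(x))$. Since $\varphi$ is bounded, $\varphi(\varepsilon)\le C\varepsilon^\theta$ holds for all $\varepsilon\ge0$.

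(b) The function $\varphi$ is nonnegative and semialgebraic. By compactness it tends to $0$ with $\varepsilon$. Apply (S1) and take $\theta^*=\min\{s,1\}$, or $\theta^*=1$ if $\varphi$ vanishes near $0$.

(c) Slater's theorem supplies Lagrange multipliers, which give $e^-\le Cr$ on $\mathbf X_0$. Projecting onto $\mathbf X_0$ extends this to $\mathbf R^n$, since $e$ and $r$ are Lipschitz.

(d) Sturm's bound [16], [1] states that $\operatorname{dist}(x,\mathbf X)\le Cr(x)^{2^{-d}}$ on bounded sets. Also $e^-(x)\le\|c\|\operatorname{dist}(x,\mathbf X)$. ∎

For an admissible $\theta$ and a rule of order $q$, define

$$
p=\frac q{q-\theta}\in(1,2].
$$

Lemma 1(a) gives $e^-\le C\rho^{1-2\theta/q}\Psi^{\theta/q}\le C\rho\Psi^{\theta/q}$. Apply Young's inequality with exponents $p$ and $q/\theta$. For every $\eta>0$ there is then a constant $C_\eta$ such that

$$
4\alpha e^-(x)+2\alpha^2\|c\|^2\le\eta\Psi(x)+C_\eta\alpha^p\rho(x)^2\qquad(x\in\mathbf R^n,\ 0<\alpha\le1).\tag{13}
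$$

The next lemma allows an infeasible comparison point. Theorems 2 and 3 both depend on this.

*Lemma 2: For $y\in\mathbf R^n$, put $\nu_t(y)=\operatorname{dist}^2(y,\mathbf X_0)+(h_t(y)^+)^2/w_t$. Then*

$$
\begin{aligned}
\|x_t-y\|^2\le{}&\|x_{t-1}-y\|^2+2\alpha_t\big(e(y)-e(x_{t-1})\big)\\
&+2\alpha_t^2\|c\|^2-\tfrac16\Delta_t^2+2\nu_t(y).
\end{aligned}\tag{14}
$$

*Moreover, $\nu_t=0$ on $\mathbf X$, and $\nu_t\le2r^2$ for the damped projection.*

*Proof:* Let $\hat x=x_{t-1}-\alpha_tc$ and $s'=\|\hat x-z_t\|$. The projection inequality gives $\langle\hat x-z_t,z_t-y\rangle\ge-s'\operatorname{dist}(y,\mathbf X_0)$. Hence

$$
\|z_t-y\|^2\le\|\hat x-y\|^2-s'^2+2s'\operatorname{dist}(y,\mathbf X_0).
$$

The subgradient inequality and $\|d_t\|^2\le w_t$ give

$$
\|x_t-y\|^2\le\|z_t-y\|^2-s_t^2+2s_th_t(y)^+/\sqrt{w_t}.
$$

Apply $2ab\le a^2/2+2b^2$ to both cross terms, expand $\|\hat x-y\|^2$, and use $\Delta_t^2\le3(\alpha_t^2\|c\|^2+s'^2+s_t^2)$. This proves (14). The other claims follow from $h_t\le r$. ∎

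Taking $y=x^*$ in (14) shows that $\Delta_t\le C\rho(x_{t-1})$.

*Lemma 3: Suppose that (7) holds and $\sum_{t\le T}\alpha_t^p\le\Gamma$. Then*

$$
\mathbb E\Big[\max_{t\le T}\rho(x_t)^2+\sum_{t\le T}\big(\Delta_t^2+\Psi(x_{t-1})+\alpha_t|e(x_{t-1})|\big)\Big]\le C_\Gamma,\tag{15}
$$

*where $C_\Gamma$ depends on $T$ and the steps only through $\Gamma$ and the constants in (7).*

*Proof:* Combining (14) at $y=x^*$ with (13) gives

$$
\begin{aligned}
\|x_t-x^*\|^2&+\tfrac16\Delta_t^2+2\alpha_t|e(x_{t-1})|\\
&\le\|x_{t-1}-x^*\|^2+\eta\Psi(x_{t-1})+C_\eta\alpha_t^p\rho(x_{t-1})^2.
\end{aligned}
$$

Let $U_u=\mathbb E\|x_u-x^*\|^2$ and $S_u=\mathbb E\sum_{t\le u}\Delta_t^2$. By (6), each of $\Delta_{u+1},\dots,\Delta_{u+N}$ is at most $C\rho(x_u)$. Thus (7) gives

$$
\mathbb E\sum_{t\le u}\Psi(x_{t-1})\le C_1(1+S_u+U_u).
$$

Take $\eta=1/(12C_1)$ and sum. For every $u\le T$,

$$
\tfrac{11}{12}U_u+\tfrac1{12}S_u+2\,\mathbb E\sum_{t\le u}\alpha_t|e(x_{t-1})|\le C+C\sum_{t\le u}\alpha_t^p(1+U_{t-1}).
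$$

The discrete Gronwall inequality bounds $U_u$, and hence all three sums in (15). Finally, (14) gives, for all $y\in\mathbf X^*$,

$$
\|x_t-y\|^2\le\|x_{t-1}-y\|^2+\zeta_t,\qquad\zeta_t=2\alpha_te^-(x_{t-1})+2\alpha_t^2\|c\|^2.\tag{16}
$$

Since $\mathbb E\sum_{t\le T}\zeta_t$ is bounded, so is the expected maximum. ∎

Lemma 3 already gives a nonasymptotic bound. After $T$ Jacobi iterations with constant step $T^{-1/p}$, the mean of $x_0,\dots,x_{T-1}$ has $\mathbb Er\le CT^{-1/2}$ and $\mathbb E|e|\le CT^{-\theta/2}$.

For infinite runs, let $\bar x_t$ be the mean of $x_u$ over $t/2\le u\le t$.

*Theorem 1: Let $\theta$ be admissible. Use the Jacobi rule with $q=2$, or the uniform or Oja rule with $q=(k+3)/2$. For the Oja rule, assume $\beta_t=O(t^{-1/2})$. Suppose that*

$$
\sum_t\alpha_t=\infty,\qquad\sum_t\alpha_t^p<\infty,\qquad p=\frac q{q-\theta}.\tag{17}
$$

*Then the following hold almost surely.*

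*(a) The iterates converge to a point $x_\infty\in\mathbf X^*$, and $r(\bar x_t)=o(t^{-1/q})$.*

*(b) If $\alpha_t=t^{-a+o(1)}$, then $|e(\bar x_t)|\le t^{-(1-a)+o(1)}$.*

*(c) If in addition $1/p<a<1$ and $\mathbf X_0$ is semialgebraic, then*

$$
\|x_t-x_\infty\|\le t^{-\gamma+o(1)},\qquad\gamma=\min\Big\{\sigma(1-a),\ \frac{a-1/p}2\Big\}>0.
$$

*Proof:* For the Oja rule, Hölder's inequality gives $\sum_{u\le t}\alpha_u=O(t^{\theta/q})=O(t^{2/5})$. By (6), $\beta_t\|M(z_t)\|=O(t^{-1/10})$ with a deterministic constant. So Proposition 1 applies to all three rules.

Let $T\to\infty$ in (15). Almost surely, the iterates are bounded and

$$
\sum_tr(x_t)^q<\infty,\qquad\sum_t\alpha_t|e(x_{t-1})|<\infty.\tag{18}
$$

Fix such a path. Constants may now depend on it.

We have $r(x_t)\to0$. Since $\sum\alpha_t=\infty$, we also have $\liminf|e(x_t)|=0$. Thus some cluster point $x_\infty$ is optimal. The errors in (16) are summable, so $\|x_t-x_\infty\|$ converges, as for any quasi-Fejér sequence [23]. Its limit must be zero.

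By (18) and Jensen's inequality, the mean of $r(x_u)$ over $t/2\le u\le t$ is $o(t^{-1/q})$. Under (b), the mean of $|e(x_u)|$ is at most $t^{a-1+o(1)}$. Convexity now gives (a) and (b).

For (c), note that $1-a<\theta/q\le1/q$. Hence some $u\in[t/2,t]$ satisfies $r(x_u)+|e(x_u)|\le t^{a-1+o(1)}$. By (12), the point $y=\Pi_{\mathbf X^*}[x_u]$ has $\|x_u-y\|\le t^{-\sigma(1-a)+o(1)}$. Lemma 1(a), Hölder's inequality and (18) give

$$
\sum_{l>u}\zeta_l\le C\Big(\sum_{l>u}\alpha_l^p\Big)^{1/p}+C\sum_{l>u}\alpha_l^2\le t^{1/p-a+o(1)}.
$$

The last step uses $1-2a\le1/p-a$, which holds because $a>1/p\ge1/2$. By (16), every iterate from time $u$ on lies within $t^{-\gamma+o(1)}$ of $y$. The same is true of $x_\infty$, which proves (c). ∎

Two cases compare directly with [7].

- Under strict feasibility, the Jacobi rule has $p=2$. It converges for every step sequence allowed in [7] and every closed convex $\mathbf X_0$.
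- The choices $\alpha_t=1/t$ and $\beta_t=t^{-0.51}$ implemented in [7] satisfy the hypotheses for every $\theta$. The Oja rule therefore converges on every solvable problem with semialgebraic $\mathbf X_0$.

The faster steps in Theorem 1 require knowledge of $\theta$. Calibration removes this requirement.

*Theorem 2: Let $\mathbf X_0$ be semialgebraic and put $\theta=\theta^*$. Run the Jacobi rule with the calibrated steps (11). Almost surely, the iterates converge to a point $x_\infty\in\mathbf X^*$, and*

$$
r(\bar x_t)=o(t^{-1/2}),\qquad|e(\bar x_t)|\le t^{-\omega\theta/2+o(1)}.
$$

*If $\omega<1$, then almost surely also*

$$
\|x_t-x_\infty\|\le t^{-\gamma+o(1)},\qquad\gamma=\frac\theta4\min\{2\sigma\omega,\ 1-\omega\}>0.
$$

*Proof:* Here $1/p=1-\theta/2$. We first show that, almost surely,

$$
a_j=\frac1p+O\Big(\frac{\log j}j\Big).\tag{19}
$$

Write $T=2^j$. Until (19) is proved, $x_t$ denotes a trial iterate.

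*Upper bound.* The trial with $i=\lceil j/p\rceil$ has $T\alpha^p\le1$. By Lemma 3 and Markov's inequality, it fails with probability at most $C/j^2$. The Borel–Cantelli lemma gives $i_j\le\lceil j/p\rceil$ for all large $j$.

*Lower bound.* If $\theta=1$, then $a_j\ge1/2=1/p$ by definition. Assume $\theta<1$.

In any trial, let $\tau$ be the first time that (10) fails, with $\tau=T$ if the trial passes. Then $\rho(x_{t-1})\le Cj$ for $t\le\tau$. Hence $\Delta_\tau\le Cj$ and $\sum_{t\le\tau}\Delta_t^2\le Cj^2$. By (7),

$$
\mathbb E\sum_{t\le\tau}r(x_{t-1})^2\le Cj^2.
$$

There are at most $j$ trials at level $j$. The probability that this sum exceeds $j^5$ in one of them is therefore at most $C/j^2$. Almost surely, for all large $j$, every passing trial has $\sum_{t\le T}r(x_{t-1})^2\le j^5$. Lemma 1(a) and Hölder's inequality then give

$$
\sum_{t\le T}e^-(x_{t-1})\le Cj\,T^{1-\theta/2}j^{5\theta/2}\le Cj^4T^{1/p}.
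$$

Put $\varepsilon=j^{5/\theta}T^{-1/2}$, which tends to zero, and let $y$ attain $\varphi(\varepsilon)$. Lemma 1(b) gives $T\varphi(\varepsilon)\ge C^{-1}j^5T^{1/p}$. Sum (14) over a passing trial with step $\alpha$. Since $T\alpha^2\le1$ and $\nu_t(y)\le2\varepsilon^2$,

$$
2\alpha T\varphi(\varepsilon)\le C+2\alpha\sum_{t\le T}e^-(x_{t-1})+4T\varepsilon^2.
$$

Therefore

$$
\alpha T^{1/p}\big(C^{-1}j^5-Cj^4\big)\le C+4j^{10/\theta}.
$$

For large $j$ this forces $\alpha T^{1/p}\le j^{10/\theta}$. Thus $i_j\ge j/p-(10/\theta)\log_2j$, and (19) follows.

*The main run.* Condition on all trials, so that the steps (11) are deterministic. Since $1-\omega+\omega a_j\ge a_j$, (19) gives

$$
\sum_{4^{j-1}\le t<4^j}\alpha_t^p\le C\,2^{-p\sqrt j}j^{O(1)},
$$

which is summable in $j$. Also $\alpha_t=t^{-a+o(1)}$ with $a=1-\omega\theta/2<1$, so $\sum\alpha_t=\infty$. Finally, $a-1/p=(1-\omega)\theta/2$. Theorem 1 gives all the claims. ∎

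We next show that the exponent in (17) cannot be raised. Call (1) *homogeneous* if $\mathbf X_0=\mathbf R^n$, $M_0=0$, $b=0$ and $g=0$. Matrix variables carry the Frobenius inner product.

*Theorem 3: Consider either of the following cases.*

*(a) The Jacobi rule on a solvable homogeneous problem with $\theta^*<1$, with $p=2/(2-\theta^*)$.*

*(b) The uniform rule on $\min\{Y_{11}:Y\in\mathbf S^k,\ Y\succeq0\}$, with $\mathbf X_0=\mathbf S^k$ and $p=(k+3)/(k+1)$.*

*Let the steps be nonincreasing with $\sum\alpha_t=\infty$. If $\sum\alpha_t^p<\infty$, the iterates converge almost surely to an optimal point. If $\sum\alpha_t^p=\infty$, they are almost surely unbounded.*

*Proof:* Take $x^*=0$, with $\theta=\theta^*$ in (a) and $\theta=1$ in (b). Convergence follows from Theorem 1, so assume $\sum\alpha_t^p=\infty$. Put $m=q/\theta$. Then $m>2$ and $p=m/(m-1)$.

We first construct a bounded curve $y(\delta)$, $0<\delta\le\delta_0$, of bounded variation such that for all $R>0$,

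$$
e(Ry(\delta))=-R\delta,\qquad\mathbb E[\nu_t(Ry(\delta))\mid\mathcal F_{t-1}]\le C_0R^2\delta^m.\tag{20}
$$

In (a), Lemma 1(b) and scaling toward the origin show that the set

$$
\{y:\ \|y\|\le1,\ e(y)=-\delta,\ r(y)\le C\delta^{1/\theta}\}
$$

is nonempty for small $\delta$. These sets have a semialgebraic selection by (S2), and it has bounded variation by (S1). Since $r$ is positively homogeneous and $\nu_t\le2r^2$, (20) holds.

In (b), take $y(\delta)=\operatorname{diag}(-\delta,1,\dots,1)$. Here $w_t=1$. The cut of a unit vector $v$ is at most $R\delta$ at $Ry(\delta)$. It is positive only if the last $k-1$ coordinates of $v$ have squared norm below $\delta$. This event has probability $O(\delta^{(k-1)/2})$, which gives (20).

For large $R$, define

$$
\delta_t=\Big(\frac{\alpha_t}{2C_0R}\Big)^{1/(m-1)}\le\delta_0,\qquad y_t=Ry(\delta_t).
$$

Monotonicity of the steps gives $\sum\|y_{t+1}-y_t\|<\infty$. By (20),

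$$
2\alpha_te(y_t)+2\,\mathbb E[\nu_t(y_t)\mid\mathcal F_{t-1}]\le-K_R\alpha_t^p,\qquad K_R=R(2C_0R)^{-1/(m-1)}.
$$

Since $m>2$, we have $K_R\to\infty$ as $R\to\infty$.

Fix $B\ge\rho(x_0)$. Let $\tau$ be the smaller of $T$ and the first time that $\rho(x_t)>B$. Apply (14) with $y=y_t$, and then (13). This gives

$$
\begin{aligned}
\mathbb E\sum_{t\le\tau}\big(\|x_{t-1}-y_t\|^2-\|x_t-y_t\|^2\big)\ge{}&(K_R-C_\eta B^2)\,\mathbb E\sum_{t\le\tau}\alpha_t^p\\
&+\mathbb E\sum_{t\le\tau}\big(\tfrac16\Delta_t^2-\eta\Psi(x_{t-1})\big).
\end{aligned}
$$

Both rules have delay zero. By (7), a sufficiently small $\eta$ makes the last expectation at least $-1$. Now choose $R$ with $K_R\ge C_\eta B^2+1$. The sum on the left is at most

$$
\|x_0-y_1\|^2+\sum_{t=2}^{\tau}\big(\|x_{t-1}-y_t\|^2-\|x_{t-1}-y_{t-1}\|^2\big).
$$

This is bounded independently of $T$, because $\rho(x_{t-1})\le B$ for $t\le\tau$ and $(y_t)$ has bounded variation. Hence

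$$
P\Big(\sup_t\rho(x_t)\le B\Big)\sum_{t\le T}\alpha_t^p
$$

is bounded in $T$, so the probability is zero. A union over integers $B$ completes the proof. ∎

For the Oja rule, (17) is stronger than the square summability assumed in [7]. The last result covers all square-summable steps on a compact set. It recovers the conclusion of [7] when the minimizer is unique, and it does not need strict feasibility.

*Proposition 2: Let $\mathbf X_0$ be compact. Use the Oja rule with $\beta_t\to0$, $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$. Then $\operatorname{dist}(x_t,\mathbf X^*)\to0$ almost surely.*

*Proof:* By (6), the iterates lie in a fixed compact set, so (9) holds. Let $D_t=\operatorname{dist}(x_t,\mathbf X)$. Taking $y=\Pi_{\mathbf X}[x_{t-1}]$ in (14) gives $D_t^2\le D_{t-1}^2+C\alpha_t-\Delta_t^2/6$.

Fix $\delta>0$. Put $G_t=(D_t^2-\delta)^+$ and $W_t=\sum_{u=t}^{t+N}\Delta_u^2/6$. Both are bounded, and

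$$
G_{t+N}\le(G_{t-1}-W_t)^++C\sum_{u=t}^{t+N}\alpha_u.
$$

When $G_{t-1}>0$, compactness bounds $\Psi(x_{t-1})$ away from zero. By (9), $W_t$ then exceeds a fixed positive constant with conditional probability bounded below. It follows that, for some $\kappa_1<1$ and all $t\ge t_0$,

$$
\mathbb EG_{t+N}^2\le\kappa_1\mathbb EG_{t-1}^2+C\sum_{u=t}^{t+N}\alpha_u^2.
$$

Thus $\sum\mathbb EG_t^2<\infty$. Letting $\delta\to0$ along a sequence shows that $D_t\to0$ almost surely.

Let $H_t=\operatorname{dist}(x_t,\mathbf X^*)$ and fix $\varepsilon>0$. By compactness, there is $\eta>0$ such that $H_t\ge\varepsilon$ and $D_t\le\eta$ imply $e(x_t)\ge\eta$. For large $t$, (14) therefore gives $H_t^2\le H_{t-1}^2-\eta\alpha_t$ whenever $H_{t-1}\ge\varepsilon$. By (6), we always have $H_t\le H_{t-1}+\alpha_t\|c\|$. Since $\sum\alpha_t=\infty$ and $\alpha_t\to0$, these bounds give $\limsup H_t\le\varepsilon$. ∎

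## V. Examples

Three analytical examples show how the thresholds and rates arise.

**Example 1: A chain of degenerate constraints**

For $d\ge1$ and $k=d+1$, consider this variant of Sturm's example [16]:

$$
\begin{aligned}
\min_{Y\in\mathbf S^k}\quad&-Y_{dk}\\
\text{s.t.}\quad&Y\succeq0,\qquad Y_{11}=0,\qquad Y_{i+1,i+1}=Y_{ik}\quad(1\le i<d).
\end{aligned}
$$

Every feasible matrix has its first $d$ rows equal to zero, so $Y=0$ is optimal. If $Y$ is bounded and $r(Y)\le\varepsilon\le1$, then $Y+\varepsilon I\succeq0$ gives $Y_{ik}^2\le C(Y_{ii}+\varepsilon)$. By induction, $|Y_{ik}|\le C\varepsilon^{2^{-i}}$ for $i\le d$.

Conversely, let $\mathbf e_i$ be the coordinate vectors and put $u_i=\delta^{2^{d-i}}\mathbf e_i+\mathbf e_k$. The matrix $\sum_{i\le d}u_iu_i^T$ has residual $\delta^{2^d}$ and objective value $-\delta$. Hence $\theta^*=2^{-d}$.

By Theorem 3, the Jacobi rule with $\alpha_t=t^{-a}$, $0<a\le1$, converges exactly when $a>1-2^{-d-1}$. Already for $d=1$, the square-summable steps $t^{-2/3}$ give unbounded iterates.

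**Example 2: The effect of tracking eigenvectors**

The problem in Theorem 3(b) is strictly feasible. Take $\alpha_t=t^{-a}$ with $1/2<a\le(k+1)/(k+3)$. The Jacobi iterates converge almost surely, whereas the iterates of the uniform rule are almost surely unbounded.

**Example 3: Limits of prescribed steps**

Let $\ell\ge4$ be even. Minimize the second coordinate over $\mathbf X_0=\{(\xi,\chi):\chi\ge\xi^\ell\}$, with $M\equiv-I$ and $x_0=(1,1)$. This problem is semialgebraic and strictly feasible, and its only solution is the origin.

No cut is violated, so $x_t=z_t=(\xi_t,\xi_t^\ell)$. The optimality condition for the projection is

$$
\xi_{t-1}=\xi_t+\mu_t\ell\xi_t^{\ell-1},\qquad\mu_t=\alpha_t-(\xi_{t-1}^\ell-\xi_t^\ell)\ge0.
$$

Thus $0<\xi_t\le\xi_{t-1}$ and $\mu_t\le\alpha_t$. Convexity gives $\xi_t^{2-\ell}-\xi_{t-1}^{2-\ell}\le\ell^2\alpha_t$. With $\Lambda_t=\sum_{u\le t}\alpha_u$, we obtain

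$$
\|x_t\|\ge(1+\ell^2\Lambda_t)^{-1/(\ell-2)},\qquad e(\bar x_t)\ge(1+\ell^2\Lambda_t)^{-\ell/(\ell-2)}.\tag{21}
$$

Now fix a nonincreasing step sequence for the Jacobi rule. Suppose that it gives convergence in Example 1 for some $d$, and put $\theta=2^{-d}$. Theorem 3 and Hölder's inequality imply $\Lambda_t=O(t^{\theta/2})$. Since $\ell$ is arbitrary in (21), the sequence cannot guarantee an objective exponent above $\theta/2$ on all problems for which $\theta$ is admissible. Theorem 2 with $\omega=1$ attains this exponent without knowing $\theta$.

If the sequence gives convergence in Example 1 for every $d$, then $\Lambda_t\le t^{o(1)}$, and (21) gives $\|x_t\|\ge t^{-o(1)}$. So no single nonincreasing sequence achieves the polynomial convergence of Theorem 2.

## VI. Conclusions and Future Work

Random projection with one Jacobi rotation per iteration solves every solvable SDP over a closed convex semialgebraic set. With calibrated steps, its iterates converge almost surely at a polynomial rate. The proof needs no strict feasibility, compactness or dual solution, and the iteration cost stays within that of [7].

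Three questions remain. First, we have not determined whether the Oja iterates converge to a single point under all square-summable steps when $\mathbf X_0$ is compact and the minimizer is not unique. Second, we do not claim that the iterate exponent $\gamma$ is optimal. Third, our lower bounds concern this algorithm with prescribed nonincreasing steps, so momentum or other adaptive steps may give faster rates.
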